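# A Sharp Integral Test for Strong Convergence of the Hybrid Approximate Proximal Method with Even Objectives and a Linear Auxiliary Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid approximate proximal method of Ceng, Mordukhovich and Yao alternates extragradient steps for an auxiliary variational inequality with proximal descent steps for a vector objective. Its known convergence theorems concern the weak topology. We determine when strong convergence can be guaranteed for unconstrained problems in a separable Hilbert space, with an even, cone-convex, positively lower semicontinuous objective and a bounded, linear, monotone auxiliary operator $A$. For any tolerance in $(0,1)$, the relative version of the method converges in norm for all such objectives if and only if an explicit integral attached to $A$ diverges. For every $A$ with a finite integral we construct two scalar counterexamples. The first has a Lipschitz objective, inexact steps, and any prescribed admissible parameters. The second has a quadratic objective, exact steps, and suitably chosen regularization parameters tending to zero. For compact skew-adjoint $A$ with eigenvalues $\pm i\omega_j$, $\omega_j\downarrow0$, finiteness of the integral is the Brjuno-type condition $\sum_j\omega_j\log(\omega_j/\omega_{j+1})<\infty$.

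**Keywords** Vector optimization · Proximal points · Extragradient method · Weak and strong convergence · Linear monotone operators

## 1 Introduction and Overview

We begin by recalling the hybrid method and what is known about norm convergence of related iterations. We then describe the test that separates weak from strong convergence.

Bonnel, Iusem and Svaiter [1] extended the proximal point method to mappings $F$ from a Hilbert space $X$ into a Banach space ordered by a cone $C$. Their subproblems carry the *descent constraint* $F(x)\preceq_C F(x_n)$. Ceng and Yao [2] added errors and relaxation. Ceng, Mordukhovich and Yao [3] then introduced the *hybrid approximate proximal method* (HAPM). Each iteration starts with a step of Korpelevich's type [4] for a monotone Lipschitz operator $A$ on the feasible set $\Omega$:

$$y_n=P_\Omega(x_n-\lambda_nAx_n),\qquad z_n=\gamma_nx_n+(1-\gamma_n)P_\Omega(x_n-\lambda_nAy_n).\tag{1}$$

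An approximate proximal step for $F$, centered at $z_n$ and subject to the descent constraint, follows. The theorems of [3] give weak convergence to a weakly efficient point that solves the variational inequality.

Norm convergence cannot be expected for arbitrary data. Answering a question of Rockafellar [5], Güler [6] showed that it fails for the scalar proximal point method. Simpler examples [7, 8] rest on Hundal's construction [9].

The classical remedy is *symmetry*. Bruck [10] proved strong convergence of the subgradient flow of an even convex function, and Brézis and Lions [11] treated proximal iterations for odd operators. Baillon, Bruck and Reich [12] proved that the iterates of an odd, nonexpansive, asymptotically regular self-map of a Hilbert space converge strongly. One might therefore expect HAPM to converge strongly when $\Omega=X$, $F$ is even, and $A$ is linear.

The closest results on nonstationary linear iterations point in both directions. Quasi-periodic products of orthogonal projections converge strongly [13], and so do products of a decreasing sequence of positive contractions [14]. Unrestricted products of finitely many projections need not converge strongly [15–17]. Numerical range conditions for stationary products are studied in [18]. None of these results decides the question for HAPM, whose extragradient factor is in general not self-adjoint.

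Our aim is to decide it for each bounded, linear, monotone $A$. Put $K:=(A-A^*)/2$ and, for $t>0$,

$$\ell(x):=\langle Ax,x\rangle+\|Ax\|^2,\qquad \|x\|_t:=\big(\ell(x)+t\|x\|^2\big)^{1/2},$$

$$g(t):=\sup\{\langle Kx,y\rangle\mid \|x\|_t\le1,\ \|y\|_t\le1\},\qquad \mathcal I(A):=\int_0^1\frac{dt}{t\,(1+g(t))}.\tag{2}$$

The function $g$ compares the rotation produced by $A$ with the dissipation $\ell$ of an extragradient step. For $\Omega=X$ we prove the following.

- If $\mathcal I(A)=\infty$, the relative version of HAPM converges in norm for every even, $C$-convex, positively lower semicontinuous objective (Theorem 3.1).
- If $\mathcal I(A)<\infty$, norm convergence fails for some even, Lipschitz, convex scalar objective. The admissible parameters and the positive tolerance may be prescribed in advance (Theorem 5.1).
- If $\mathcal I(A)<\infty$, it also fails for some convex quadratic objective with exact steps and suitable regularization parameters $\alpha_n\to0$. This covers both the absolute and the relative version (Theorem 5.2).

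Thus the weak convergence in Theorems 3.1 and 5.1 of [3] cannot be improved even for linear-quadratic data. In contrast to [6–9], all our data are symmetric. Moreover, the operator is given rather than constructed, and the counterexamples reach exactly the operators that the positive theorem leaves out. We know of no earlier characterization of this kind for an extragradient-proximal iteration.

Section 2 states the algorithms and the basic estimates. Section 3 proves strong convergence and evaluates the test in examples. Section 4 contains the main construction, and Section 5 turns it into the two counterexamples.

## 2 Problem Formulation and Preliminaries

Let $X$ be a real separable Hilbert space. Let $Y$ be a Banach space ordered by a closed, convex, pointed cone $C$ with nonempty interior and positive polar cone $C^+$. We seek *weakly efficient* points of $F:X\to Y\cup\{\infty_C\}$, that is, points $\bar x$ such that $F(\bar x)-F(x)\in\operatorname{int}C$ for no $x$.

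We call $F$ an *even convex objective* if it is proper and $C$-convex, $F(-x)=F(x)$ for all $x$, and $\langle F(\cdot),\hbar\rangle$ is lower semicontinuous for every $\hbar\in C^+$. In this case $F(0)\preceq_CF(x)$ for all $x$.

Throughout, $\Omega=X$, and $A$ is linear and monotone with $\|A\|\le k$. The solution set of the auxiliary variational inequality is then $\ker A$. We assume that

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<1/k,\qquad 0\le\gamma_n\le\sup_n\gamma_n<1.\tag{3}$$

Step (1) becomes $z_n=E_nx_n$, where

$$E_n:=I-s_nA+s_n\lambda_nA^2,\qquad s_n:=(1-\gamma_n)\lambda_n.$$

**Relative HAPM** ([3, Algorithm 3]). Fix a tolerance $\sigma\in[0,1)$, a bounded positive sequence $\{\alpha_n\}$, a square summable sequence $\{\sigma_n\}$, and unit vectors $e_n\in\operatorname{int}C$ and $\hbar_n\in C^+$. Start from $x_0\in\operatorname{dom}F$ and put

$$\Omega_n:=\{x\mid F(x)\preceq_CF(x_n)\},\qquad f_n:=\langle F(\cdot),\hbar_n\rangle+I_{\Omega_n},\qquad \mu_n:=\alpha_n\langle e_n,\hbar_n\rangle,$$

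where $I_{\Omega_n}$ is the indicator function. The next iterate and the errors $\theta_n\in X$, $\varepsilon_n\ge0$ must satisfy

$$\mu_n(z_n+\theta_n-x_{n+1})\in\partial_{\varepsilon_n}f_n(x_{n+1}),\tag{4}$$

$$\varepsilon_n\le\tfrac\sigma2\mu_n\|x_{n+1}-z_n\|^2,\qquad\|\theta_n\|\le\sigma_n\|x_{n+1}-z_n\|.\tag{5}$$

Here $u\in\partial_\varepsilon f(x)$ means that $f(y)\ge f(x)+\langle u,y-x\rangle-\varepsilon$ for all $y$.

For a *scalar* objective $F=f$ we take $C=[0,\infty)$ and $e_n=\hbar_n=1$. We need the absolute version only in this case and without errors.

**Absolute HAPM** ([3, Algorithm 1]). Given $\beta_n\ge0$ with $\sup_n\beta_n<1$, put

$$\tilde x_n=\operatorname{argmin}\Big\{f(x)+\frac{\alpha_n}2\|x-z_n\|^2\ \Big|\ f(x)\le f(x_n)\Big\},\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)\tilde x_n.\tag{6}$$

For $\beta_n=0$ this is the relative version with $\theta_n=0$ and $\varepsilon_n=0$. In both versions the sequence is kept constant once it reaches a weakly efficient point. Any sequence obeying the rules is called a *run*.

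The theorems of [3] also require a common solution of the two problems and an assumption labeled (A), together with an assumption (B) for the absolute version. For a scalar objective, (A) is automatic, and (B) holds if $f$ is real-valued and weakly sequentially continuous. In our examples $0$ is the common solution.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $A$, $k$ and the bounds in (3). The function $g$ is finite and nonincreasing. It satisfies $g(t/4)\le4g(t)$ because $\|x\|_t\le2\|x\|_{t/4}$. The operator $S:=(A+A^*)/2$ is positive, so $\ell^{1/2}$ is a seminorm and $\|Sx\|^2\le k\langle Ax,x\rangle$. Hence

$$\|A^*x\|+\|Kx\|\lesssim\ell(x)^{1/2}.\tag{7}$$

**Proposition 2.1** (Properties of the Extragradient Operator) *For all $n$ and all $x,y\in X$:*

(i) $\ell(x)\lesssim\|x\|^2-\|E_nx\|^2$*; in particular,* $\|E_n\|\le1$*;*

(ii) $|\langle(I-E_n-s_nK)x,y\rangle|\lesssim\ell(x)^{1/2}\ell(y)^{1/2}$*;*

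(iii) $E_n$ *is invertible.*

*Proof* Write $\lambda=\lambda_n$ and $w=x-\lambda Ax$. Then

$$\begin{aligned}\|x-\lambda Aw\|^2&=\|x\|^2-2\lambda\langle Aw,w\rangle-\lambda^2\|Ax\|^2+\lambda^2\|Aw-Ax\|^2\\&\le\|x\|^2-2\lambda\langle Aw,w\rangle-\lambda^2(1-\lambda^2k^2)\|Ax\|^2.\end{aligned}$$

Also $\langle Ax,x\rangle\le2\langle Aw,w\rangle+2\lambda^2k\|Ax\|^2$. Convexity of the squared norm now gives (i). Assertion (ii) follows from $I-E_n-s_nK=s_nS-s_n\lambda_nA^2$ and (7).

Finally, $E_n$ is the polynomial $1-(1-\gamma_n)(\zeta-\zeta^2)$ evaluated at $\lambda A$. Its roots have modulus $(1-\gamma_n)^{-1/2}\ge1>\|\lambda A\|$, which proves (iii). □

## 3 Strong Convergence of the Relative Hybrid Algorithm

The positive half of the test holds for every ordered space $Y$ as above and does not use assumption (A).

**Theorem 3.1** (Strong Convergence under the Integral Test) *Let $A$ be bounded, linear and monotone with $\mathcal I(A)=\infty$, let (3) hold, and let $F$ be an even convex objective. Then every run of the relative HAPM converges in norm to a weakly efficient point. If the run never stops, its limit also belongs to $\ker A$.*

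Before the proof we evaluate the test. For normal $A$, the spectral theorem gives

$$g(t)=\max_{\zeta\in\operatorname{sp}A}\frac{|\operatorname{Im}\zeta|}{\operatorname{Re}\zeta+|\zeta|^2+t}.\tag{8}$$

**Example 3.2** (Angle-Bounded Operators and Beyond) If $A$ is self-adjoint, or more generally angle-bounded, then $g$ is bounded and $\mathcal I(A)=\infty$. Boundedness of $g$ is not necessary. Let $p>0$, and let $A$ be normal with spectrum

$$\{0\}\cup\{y\log^{-p}(1/y)\pm iy\mid 0<y\le1/e\}.$$

Then $g(t)\asymp\log^p(1/t)$ for small $t$. For the lower bound take $y=\sqrt t$ in (8), and for the upper bound treat $y\ge t$ and $y<t$ separately. Thus $\mathcal I(A)=\infty$ exactly when $p\le1$.

**Example 3.3** (Skew-Adjoint Operators) Let $A$ be compact and skew-adjoint, with distinct nonzero eigenvalues $\pm i\omega_j$, where $\omega_1>\omega_2>\cdots\to0$. By (8), $1/g(t)=\min_j(\omega_j+t/\omega_j)$. On $[\omega_{j+1}^2,\omega_j^2]$ the minimizing index changes from $j+1$ to $j$ at $t=\omega_j\omega_{j+1}$. Integration gives

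$$\int_0^{\omega_1^2}\frac{dt}{t\,g(t)}=2\omega_1+\sum_j(\omega_j+\omega_{j+1})\log\frac{\omega_j}{\omega_{j+1}}.$$

Since $g(t)\to\infty$ as $t\downarrow0$, we obtain

$$\mathcal I(A)<\infty\iff\sum_j\omega_j\log\frac{\omega_j}{\omega_{j+1}}<\infty.$$

This has the form of Brjuno's condition in small divisor theory [19]. It holds for $\omega_j=1/j$, for $2^{-j}$, and even for $2^{-2^j}$. It fails for $\omega_{j+1}=e^{-1/\omega_j}$. Within this class, strong convergence is therefore guaranteed only when the spectrum has extremely large gaps.

*Proof of Theorem 3.1* We may assume that the run never stops. The argument has four steps.

**Step 1:** *Summability estimates.* Put

$$b_n:=z_n+\theta_n-x_{n+1},\qquad r_n:=\|z_n-x_{n+1}\|,\qquad\chi_n:=\langle b_n,x_{n+1}\rangle+\tfrac\sigma2r_n^2.$$

By (4) and (5), $x_{n+1}\in\Omega_n$ and

$$\langle b_n,y\rangle\le\chi_n+\mu_n^{-1}\langle F(y)-F(x_{n+1}),\hbar_n\rangle\quad\text{for all }y\in\Omega_n.\tag{9}$$

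The choice $y=0$ yields

$$0\le\langle F(x_{n+1})-F(0),\hbar_n\rangle\le\mu_n\chi_n.\tag{10}$$

Expanding the square and using (5), we get

$$\begin{aligned}\|z_n\|^2&=\|x_{n+1}\|^2+(1-\sigma)r_n^2+2\chi_n-2\langle\theta_n,x_{n+1}\rangle\\&\ge\Big(1-\frac{2\sigma_n^2}{1-\sigma}\Big)\|x_{n+1}\|^2+\frac{1-\sigma}2r_n^2+2\chi_n.\end{aligned}$$

Combine this with Proposition 2.1(i) and $\sum\sigma_n^2<\infty$. It follows that $R:=\sup_n\|x_n\|$ is finite and that $\|x_n\|$ converges. Moreover, $r_n^2$, $\chi_n$ and $\ell_n:=\ell(x_n)$ are summable. By the Cauchy–Schwarz inequality, so is $\|\theta_n\|$.

**Step 2:** *Use of symmetry.* Following Bruck [10], we test (9) with $y=\pm x_m$ for $m>n$. Since $F(\pm x_m)\preceq_CF(x_{n+1})$, this gives $|\langle b_n,x_m\rangle|\le\chi_n$. Hence, for $n<m$,

$$\begin{aligned}\|x_n-x_m\|^2&=\|x_n\|^2-\|x_m\|^2-2\sum_{i=n}^{m-1}\langle(I-E_i)x_i+b_i-\theta_i,x_m\rangle\\&\le\Delta_n+2\sum_{i=n}^{m-1}|\langle(I-E_i)x_i,x_m\rangle|,\end{aligned}\tag{11}$$

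where $\Delta_n\ge0$ does not depend on $m$ and tends to zero.

**Step 3:** *Choice of comparison times.* We claim that, for some $n_0$, the sums

$$\Sigma(m):=\sum_{n_0\le i<m}|\langle(I-E_i)x_i,x_m\rangle|$$

satisfy $\liminf_m\Sigma(m)=0$. If $\ell_m=0$, then $A^*x_m=0$ by (7), and so $\Sigma(m)=0$. We may therefore assume that $\ell_i>0$ for all $i\ge n_0$.

In the spirit of [13], we use times of least dissipation. Let $m(t)$ be the first index $m\ge n_0$ with $\ell_m\le t$. Then $m(t)\to\infty$ as $t\downarrow0$. For $n_0\le i<m(t)$ we have

$$\|x_i\|_t^2\le(1+R^2)\ell_i,\qquad\|x_{m(t)}\|_t^2\le(1+R^2)t.$$

By (2) and Proposition 2.1(ii),

$$\Sigma(m(t))\lesssim(1+R^2)(1+g(t))\sqrt t\sum_{i:\,\ell_i>t}\sqrt{\ell_i}.$$

Consequently,

$$\int_0^1\frac{\Sigma(m(t))\,dt}{t(1+g(t))}\lesssim(1+R^2)\sum_i\sqrt{\ell_i}\int_0^{\ell_i}\frac{dt}{\sqrt t}=2(1+R^2)\sum_i\ell_i<\infty.$$

As $\mathcal I(A)=\infty$, the claim follows.

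**Step 4:** *Convergence and optimality.* In (11) let $m\to\infty$ along a sequence with $\Sigma(m)\to0$. The triangle inequality gives $\|x_n-x_{n'}\|\le\Delta_n^{1/2}+\Delta_{n'}^{1/2}$ for $n,n'\ge n_0$. Thus $x_n\to\bar x$ in norm, and $A\bar x=0$ because $\ell_n\to0$.

Lower semicontinuity and descent give $F(\bar x)\preceq_CF(x_n)$ for all $n$. If $\bar x$ were not weakly efficient, then $F(\bar x)-F(0)\in\operatorname{int}C$. The middle term of (10) would then be bounded away from zero, although $\mu_n\chi_n\to0$. □

## 4 Approximate Orbits in Decreasing Subspaces

We now assume that $\mathcal I(A)<\infty$. Our goal is a sequence that stays away from zero and almost follows the extragradient steps, projected onto subspaces that shrink to $\{0\}$.

As in [9, 15–17], the sequence is a chain of slow quarter turns. Here the turns must be driven by the given operator. We use vectors that consist of an almost null vector of $A$ plus a small part with dissipation about $d^2$. Two such vectors can be rotated into each other at angular speed about $d^2g$, so a quarter turn costs about $1/g$. After each turn we remove one dimension, which prevents the sequence from turning back. The total cost is essentially $\sum_j1/g(4^{-j})$.

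**Proposition 4.1** (Approximate Orbits) *Let $\mathcal I(A)<\infty$ and let (3) hold. For every sufficiently small $\eta>0$ there are closed subspaces $W_0\supset W_1\supset\cdots$ and points $\hat x_n\in W_n$ with the following properties.*

(a) $\dim W_0^\perp=\infty$, $\ \dim(W_n\ominus W_{n+1})\le1$, $\ \bigcap_nW_n=\{0\}$, *and* $\frac34\le\|\hat x_n\|\le\frac54$.

(b) $\sum_n\|P_{W_n}E_n\hat x_n-\hat x_{n+1}\|\le\eta$.

(c) *If $x\in W_n$ and $\|x-\hat x_n\|\le\eta$, then*

$$\|P_{W_n}(I-E_n)x\|+\|\hat x_{n+1}-\hat x_n\|<\eta\|(I-E_n)x\|.$$

*Proof* We proceed in six steps.

**Step 1:** *A chain of strongly coupled vectors.* Put $g_m:=g(4^{-m})$, and let $B_m$ be the closed unit ball of $\|\cdot\|_{4^{-m}}$. These balls increase with $m$, and $g_m\le g_{m+1}\le4g_m$. Since

$$\sum_{m\ge1}\frac{\log4}{1+g_m}\le\mathcal I(A)<\infty,$$

we have $g_m\to\infty$. Choose $m_0\ge1$ with $g_{m_0}\ge256$, and let $m_{i+1}$ be the first $m$ with $g_m\ge4^4g_{m_i}$. Then $m_{i+1}\ge m_i+4$ and $g_{m_{i+1}}\le4^5g_{m_i}$.

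Pick $p_i,p_i'\in B_{m_i}$ with $\langle Kp_i,p_i'\rangle\ge g_{m_i}/2$. For $m_i<j<m_{i+1}$, let $a_j$ be alternately $p_i$ and $p_i'$.

It remains to define $a_j$ for $j=m_i$ with $i\ge1$. Put $\Gamma:=g_{m_{i-1}}/2$. There are $x,y\in B_j$ with $|\langle Ka_{j-1},x\rangle|\ge\Gamma$ and $|\langle Ka_{j+1},y\rangle|\ge\Gamma$. At one of the points $x$, $y$, $(x+y)/2$, both functionals have modulus at least $\Gamma/3$. Indeed, if the first two points fail, the third works by the triangle inequality. Let $a_j$ be such a point.

For all $m\ge j>m_0$ we now have

$$\ell(a_j)\le1,\qquad\|a_j\|\le2^j,\qquad|\langle Ka_j,a_{j+1}\rangle|\asymp g_j,\qquad|\langle Ka_j,a_m\rangle|\le g_m.\tag{12}$$

Let $\mathcal B:=\{m_i-1,m_i,m_i+1\mid i\ge1\}$. By construction, $a_{j+2}=a_j$ whenever $j+1\notin\mathcal B$.

**Step 2:** *Weights.* Put $\rho_j:=g_j^{-1/2}$ for $j\in\mathcal B$, and $\rho_j:=1/16$ otherwise. Define $d_{m_0+1}:=16^{-m_0-1}$ and $d_{j+1}:=\rho_jd_j$. Since $\rho_j\le1/16$,

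$$d_j\le16^{-j},\qquad d_{j+1}g_{j+1}\le4\rho_jd_jg_j\le\tfrac14d_jg_j.\tag{13}$$

Let $j'$ denote the least element of $\mathcal B$ greater than $j$, and set

$$\delta_j:=8^{-j}+\frac1{\rho_jg_j}+4^{j-j'}g_{j'}^{-1/2}.$$

We know that $\sum_{j>m_0}1/g_j<\infty$. Also $\sum_{j\in\mathcal B}g_j^{-1/2}<\infty$, because $g_{m_i}$ grows geometrically. Therefore $\sum_j\delta_j<\infty$.

**Step 3:** *Quarter turns in a sequence space.* Let $H$ be the space of square summable real sequences indexed by $m>m_0$. Let $H_j$ consist of those supported on $m\ge j$. Define

$$D\xi:=\sum_m\xi_md_ma_m,\qquad\kappa(\xi,\zeta):=\langle KD\xi,D\zeta\rangle.$$

The form $\kappa$ is antisymmetric. We have $\|D\xi\|\le2\cdot8^{-j}\|\xi\|$ on $H_j$, so $D$ is compact.

Define finite sets by $N_j:=\{j\}$ if $j+1\in\mathcal B$, and $N_j:=\{j\}\cup N_{j+2}$ otherwise. Then $a_m=a_j$ for $m\in N_j$. The sets $N_j$ and $N_{j+1}$ are disjoint, and their union contains $\{j,\dots,j'\}$. Put

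$$\tau_j:=\Big(\sum_{m\in N_j}d_m^2\Big)^{1/2}\in[d_j,2d_j].$$

Let $u_j\in H_j$ be, up to a sign, the unit vector with coordinates $d_m/\tau_j$ on $N_j$ and zero elsewhere. Then $u_j\perp u_{j+1}$ and $Du_j=\pm\tau_ja_j$. Choose the signs successively so that $\nu_j:=\kappa(u_{j+1},u_j)>0$. By (12) and (13),

$$\nu_j\asymp d_jd_{j+1}g_j,\qquad d_j^2\lesssim\nu_j\delta_j,\qquad\nu_j\lesssim\delta_j.\tag{14}$$

In this step and the next, $\xi,\zeta\in H_j$ have norm at most one. The diagonal terms of $\kappa$ vanish, so

$$|\kappa(\xi,\zeta)|\le2\sum_{j\le i<m}d_id_mg_m\lesssim\nu_j.\tag{15}$$

The coefficient of $\zeta_m$ in $\kappa(u_j,\zeta)$ is $\pm\tau_jd_m\langle Ka_j,a_m\rangle$. It vanishes on $N_j$. On $N_{j+1}$ it is a constant multiple of $d_m$, and hence equals $-\nu_j(u_{j+1})_m$. All other indices $m\ge j$ exceed $j'$. By (13), their total contribution is at most

$$2d_j\sum_{m>j'}d_mg_m\lesssim d_j\rho_{j'}d_{j'}g_{j'}\lesssim4^{j-j'}g_{j'}^{-1/2}d_jd_{j+1}g_j\lesssim\nu_j\delta_j.$$

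Thus $\kappa(u_j,\zeta)=-\nu_j\langle u_{j+1},\zeta\rangle+O(\nu_j\delta_j)$. The same argument gives $\kappa(u_{j+1},\zeta)=\nu_j\langle u_j,\zeta\rangle+O(\nu_j\delta_j)$. For the arc $\psi_j(\phi):=u_j\cos\phi+u_{j+1}\sin\phi$, this means that

$$\kappa(\psi_j(\phi),\zeta)=-\nu_j\langle\psi_j'(\phi),\zeta\rangle+O(\nu_j\delta_j).\tag{16}$$

**Step 4:** *Embedding into $X$.* The range of $A$ is not closed. Otherwise $A$ would be bounded below on $(\ker A)^\perp$. Since $K$ is skew-adjoint and vanishes on $\ker A$ by (7), we would get $|\langle Kx,y\rangle|\lesssim\|Ax\|\|Ay\|$, and $g$ would be bounded.

Hence $A$ is not bounded below on any closed subspace of finite codimension. We can therefore choose orthonormal vectors $v_m$ inductively with $\ell(v_m)\le d_m^4$. By choosing two vectors at each stage and discarding one, we make their closed span have infinite codimension.

Put $U\xi:=\sum_m\xi_mv_m$, $J:=U+D$, and $V_j:=JH_j$. Since $U$ is an isometry and $\|D\|\le1/4$, the map $J$ changes norms by factors in $[3/4,5/4]$. The subspaces $V_j$ are thus closed, decrease by one dimension at a time, and intersect in $\{0\}$. They have infinite codimension because $D$ is compact and $U$ is not Fredholm. For every $y\in X$,

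$$\|P_{V_j}y\|\le\tfrac43\sup\{\langle y,J\zeta\rangle\mid\zeta\in H_j,\ \|\zeta\|\le1\}.\tag{17}$$

From (7), (12) and the choice of $v_m$ we obtain

$$\ell(J\xi)\lesssim d_j^2,\qquad\|KU\xi\|+\|A^*U\xi\|\lesssim d_j^2,\qquad|\langle J\xi,J\zeta\rangle-\langle\xi,\zeta\rangle|\lesssim8^{-j}.\tag{18}$$

Also $\langle KJ\xi,J\zeta\rangle=\kappa(\xi,\zeta)+\langle KU\xi,J\zeta\rangle-\langle D\xi,KU\zeta\rangle$. Proposition 2.1(ii) and (14) therefore give

$$\langle(I-E_n)J\xi,J\zeta\rangle=s_n\kappa(\xi,\zeta)+O(\nu_j\delta_j).$$

Put $w_j(\phi):=J\psi_j(\phi)$. Combining the last formula with (15)–(18), we arrive at

$$\|P_{V_j}(E_n-I)w_j(\phi)-s_n\nu_jw_j'(\phi)\|\lesssim\nu_j\delta_j,\tag{19}$$

$$\|P_{V_j}(I-E_n)x\|\lesssim\nu_j\|x\|\quad\text{for all }x\in V_j.\tag{20}$$

**Step 5:** *The orbit, and properties (a) and (b).* Take a large index $j_0$ and put $\phi_0=0$. Define

$$(j_{n+1},\phi_{n+1}):=\begin{cases}(j_n,\ \phi_n+s_n\nu_{j_n}),&\text{if }\phi_n+s_n\nu_{j_n}<\pi/2,\\(j_n+1,\ 0),&\text{otherwise.}\end{cases}$$

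Set $W_n:=V_{j_n}$ and $\hat x_n:=w_{j_n}(\phi_n)$. For each $j$ there are $O(1/\nu_j)$ indices $n$ with $j_n=j$. Hence $j_n\to\infty$, and (a) holds. Since $w_{j+1}(0)=w_j(\pi/2)$, we also have

$$\|\hat x_{n+1}-\hat x_n\|\lesssim\nu_{j_n}.\tag{21}$$

If $j_{n+1}=j_n=j$, then (19), Taylor's formula and (14) bound the $n$th term in (b) by $O(\nu_j\delta_j+\nu_j^2)=O(\nu_j\delta_j)$. For the single step from $j$ to $j+1$, (20) and (21) give the bound $O(\nu_j)=O(\delta_j)$. The whole sum is thus $O(\sum_{j\ge j_0}\delta_j)$, which is at most $\eta$ for large $j_0$.

**Step 6:** *Property (c).* Let $j=j_n$, and let $x$ be as in (c). By (20) and (21), the left side of (c) is $O(\nu_j)$. By (19) and (20),

$$\|P_{V_j}(I-E_n)x\|\ge\tfrac34s_n\nu_j-O(\nu_j(\delta_j+\eta)).$$

On the other hand, $\|(I-E_n)^*U\zeta\|\lesssim\|A^*U\zeta\|$. Splitting $J=U+D$ in (17) and using (18) and (14), we find

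$$\|P_{V_j}(I-E_n)x\|\lesssim\nu_j\delta_j+8^{-j}\|(I-E_n)x\|.$$

For small $\eta$ and large $j_0$, these two estimates yield $\|(I-E_n)x\|\gtrsim8^j\nu_j$. A further increase of $j_0$ gives (c). □

## 5 Counterexamples for the Relative and Absolute Hybrid Algorithms

We now realize the approximate orbit as a run of HAPM. In the first example the descent constraint supplies the projections, so all parameters may be constant.

**Theorem 5.1** (Failure of Strong Convergence with Prescribed Parameters) *Let $A$ be bounded, linear and monotone with $\mathcal I(A)<\infty$. Fix $\sigma\in(0,1)$, a bounded positive sequence $\{\alpha_n\}$, and parameters satisfying (3). There is an even, convex, $1$-Lipschitz function $f:X\to\mathbb R$, with unique minimizer $0$, for which the relative HAPM has a run with $\theta_n=0$ such that $x_n\rightharpoonup0$ and $\|x_n\|\ge1/2$ for all $n$.*

*Proof* We construct the run first and the objective afterwards.

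**Step 1:** *The sequence.* Apply Proposition 4.1 with $\eta\le\sigma/5$. Let $Z_n\subset W_n$ be the closed convex hull of $\{\pm\hat x_m\mid m\ge n\}$. Define

$$x_0:=\hat x_0,\qquad z_n:=E_nx_n,\qquad x_{n+1}:=P_{Z_{n+1}}z_n,\qquad b_n:=z_n-x_{n+1}.$$

Since $P_{Z_{n+1}}=P_{Z_{n+1}}P_{W_n}$ and $\hat x_{n+1}\in Z_{n+1}$,

$$\|x_{n+1}-\hat x_{n+1}\|\le\|x_n-\hat x_n\|+\|P_{W_n}E_n\hat x_n-\hat x_{n+1}\|.$$

By (b), $\|x_n-\hat x_n\|\le\eta$, and so $1/2\le\|x_n\|\le2$. Also $x_n\in Z_n\subset W_n$, whence $x_n\rightharpoonup0$.

Every point of $Z_n$ lies within $\|\hat x_{n+1}-\hat x_n\|$ of $Z_{n+1}$. Hence (c) gives

$$\|x_{n+1}-x_n\|\le\|P_{W_n}(z_n-x_n)\|+d(x_n,Z_{n+1})<\eta\|z_n-x_n\|\le\eta(\|b_n\|+\|x_{n+1}-x_n\|).$$

It follows that $z_n\ne x_n$, $b_n\ne0$, and

$$\|x_{n+1}-x_n\|\le\tfrac\sigma4\|b_n\|.\tag{22}$$

In particular $Ax_n\ne0$, so $\|x_{n+1}\|\le\|z_n\|<\|x_n\|$ by Proposition 2.1(i).

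**Step 2:** *The objective.* Let $M_n\subset Z_n$ be the closed convex hull of $\{\pm x_m\mid m\ge n\}$. Starting from $q_0=1/2$, choose positive numbers recursively so that

$$4q_{n+1}\le\min\Big\{2q_n,\ \tfrac\sigma8q_n\|b_n\|,\ \tfrac\sigma8\alpha_n\|b_n\|^2\Big\},\qquad4q_{n+2}\le q_{n+1}(\|x_n\|-\|x_{n+1}\|).$$

Put $f(y):=\sum_mq_m\,d(y,M_m)$. This function is even, convex and $1$-Lipschitz. It vanishes exactly on $\bigcap_mM_m=\{0\}$. Since $M_{n+1}$ lies in the ball of radius $\|x_{n+1}\|$ about zero,

$$q_{n+1}(\|x_n\|-\|x_{n+1}\|)\le f(x_n)\le4q_{n+1}.$$

Hence $f(x_{n+1})\le f(x_n)$, that is, $x_{n+1}\in\Omega_n$.

**Step 3:** *Verification of the iteration.* Let $y\in\Omega_n$. Then $d(y,M_n)\le4q_{n+1}/q_n\le\frac\sigma8\|b_n\|$. By (22), every point of $M_n$ lies within $\frac\sigma4\|b_n\|$ of $M_{n+1}\subset Z_{n+1}$. The projection inequality gives $\langle b_n,\cdot-x_{n+1}\rangle\le0$ on $Z_{n+1}$. Therefore $\langle b_n,y-x_{n+1}\rangle\le\frac{3\sigma}8\|b_n\|^2$, and

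$$f(y)-f(x_{n+1})\ge-4q_{n+1}\ge-\tfrac\sigma8\alpha_n\|b_n\|^2\ge\alpha_n\langle b_n,y-x_{n+1}\rangle-\tfrac\sigma2\alpha_n\|b_n\|^2.$$

This is (4)–(5) with $\theta_n=0$ and $\varepsilon_n=\frac\sigma2\alpha_n\|b_n\|^2$. The run never stops because $x_n\ne0$. □

The second example involves no errors at all. Resolvents of a single quadratic form now play the role of the projections.

**Theorem 5.2** (Failure of Strong Convergence for Exact Linear-Quadratic Iterations) *Let $A$ be bounded, linear and monotone with $\mathcal I(A)<\infty$. Fix parameters satisfying (3) and $\beta_n\ge0$ with $\sup_n\beta_n<1$. There are an injective positive trace-class operator $Q$, positive numbers $\alpha_n\to0$, and a point $x_0$ such that iteration (6) for $f(x)=\frac12\langle Qx,x\rangle$ satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge1/2$ for all $n$.*

*Proof* The operator $\bar E_n:=\beta_nI+(1-\beta_n)E_n$ is $E_n$ with $\gamma_n$ replaced by $1-(1-\beta_n)(1-\gamma_n)$. Apply Proposition 4.1 to these operators with $\eta\le1/36$.

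**Step 1:** *Choice of $Q$ and $\alpha_n$.* Take a positive trace-class operator $Q_0$ with $\|Q_0\|\le1$ and $\ker Q_0=W_0$. It has infinite rank. We choose $c_n,q_n>0$ recursively and put

$$Q_{n+1}:=Q_n+q_n(P_{W_n}-P_{W_{n+1}}),$$

so that $\ker Q_n=W_n$. For a positive operator $M$, write

$$T_n(M):=\beta_nI+(1-\beta_n)(I+c_nM)^{-1}E_n,\qquad L_n(M):=T_{n-1}(M)\cdots T_0(M),$$

with $L_0(M)=I$. All these operators are contractions.

Suppose that $c_i$ and $q_i$ are known for $i<n$. Each $T_i(Q_n)$ is a compact perturbation of the invertible operator $\bar E_i$. So the range of $L_n(Q_n)$ has finite codimension, and

$$t_n:=\|Q_0^{1/2}L_n(Q_n)\|\in(0,1].$$

As $c\to\infty$, the operators $(I+cQ_n)^{-1}$ converge pointwise to $P_{W_n}$. Choose $c_n$ with

$$c_n\ge\Big(\frac{12\cdot3^n}{\eta t_n}\Big)^2,\qquad\big\|\big((I+c_nQ_n)^{-1}-P_{W_n}\big)E_n\hat x_n\big\|\le2^{-n}\eta.$$

Then choose $q_n$, no larger than its predecessors, with

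$$q_n(c_0+\cdots+c_n)\le\min\{2^{-n}\eta,\ t_n/2\}.$$

Set $\alpha_n:=1/c_n$, so that $\alpha_n\to0$. The operator $Q:=\lim Q_n$ is positive, injective and of trace class, and $\|Q-Q_n\|\le q_n$. The resolvent identity gives $\|T_i(Q)-T_i(Q_n)\|\le c_iq_n$. With $G_n:=Q_0^{1/2}L_n(Q)$, it follows that

$$\|G_n\|\ge t_n/2,\qquad\|T_n(Q)\hat x_n-P_{W_n}\bar E_n\hat x_n\|\le3\cdot2^{-n}\eta.\tag{23}$$

**Step 2:** *Choice of the initial point.* We perturb $\hat x_0$ so that no objective value is too small, using the gliding hump argument in Sokal's form [20]. Pick $h_n$ with $\|h_n\|=3^{-n}\eta$ and $\|G_nh_n\|\ge\frac23\|G_n\|\|h_n\|$. Choose the signs of these vectors successively so that

$$\|G_n(\hat x_0+h_0+\cdots+h_n)\|\ge\|G_nh_n\|.$$

Put $x_0:=\hat x_0+\sum_nh_n$. Then $\|x_0-\hat x_0\|\le\frac32\eta$. Since $\sum_{i>n}\|h_i\|=\frac12\|h_n\|$,

$$\|G_nx_0\|\ge\tfrac16\,3^{-n}\eta\|G_n\|\ge c_n^{-1/2}.\tag{24}$$

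**Step 3:** *Verification of the iteration.* Define $x_n:=L_n(Q)x_0$. By (23) and Proposition 4.1(b),

$$\|x_n-\hat x_n\|\le\tfrac32\eta+6\eta+\eta\le\tfrac14,$$

so $1/2\le\|x_n\|\le3/2$.

The unconstrained minimizer in (6) is $\tilde x_n=(I+c_nQ)^{-1}E_nx_n$. Using $s/(1+cs)^2\le1/(4c)$ for $s\ge0$, and then (24), we obtain

$$\langle Q\tilde x_n,\tilde x_n\rangle\le\frac{\|x_n\|^2}{4c_n}\le\frac1{c_n}\le\langle Q_0x_n,x_n\rangle\le\langle Qx_n,x_n\rangle.$$

Thus $\tilde x_n$ satisfies the descent constraint, and $\{x_n\}$ is generated by (6). It never stops because $x_n\ne0$.

Finally, convexity gives $f(x_{n+1})\le\beta_nf(x_n)+1/c_n$, so $f(x_n)\to0$. Every weak cluster point of the bounded sequence $\{x_n\}$ therefore minimizes $f$ and equals $0$. □

The objective in Theorem 5.2 is weakly sequentially continuous because $Q$ is compact. Hence, with $\beta_n$ and $\gamma_n$ in the ranges required in [3], our examples satisfy all hypotheses of the corresponding weak convergence theorems there. Together with Theorem 3.1 they give the following characterization.

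**Corollary 5.3** (Characterization of Strong Convergence) *Let $\Omega=X$, let $A$ be bounded, linear and monotone, and fix parameters satisfying (3). The following are equivalent.*

(i) $\mathcal I(A)=\infty$.

(ii) *Every run of the relative HAPM converges in norm, for every even convex objective and all admissible remaining parameters.*

(iii) *For some $\sigma\in(0,1)$ and some bounded positive $\{\alpha_n\}$, every run with $\theta_n=0$ converges in norm for every even, Lipschitz, convex scalar objective.*

(iv) *For every bounded positive $\{\alpha_n\}$, every run with $\theta_n=0$ and $\varepsilon_n=0$ converges in norm for every positive trace-class quadratic form.*

**Remark 5.4** (Role of the Descent Constraint) For constant parameters, the failure in Theorem 5.1 is caused by the descent constraint. Replace $f_n$ in (4) by the even scalar objective $f$, and let $\theta_n=0$. Step 1 of the proof of Theorem 3.1 still applies and gives $\sum\varepsilon_n<\infty$. It also shows that the odd nonexpansive map $T=\operatorname{prox}_{f/\alpha}\circ E$ is asymptotically regular. Its iterates therefore converge strongly by the theorem of [12] quoted in Section 1.

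The subgradient inequalities give $\|x_{n+1}-Ty\|^2\le\|x_n-y\|^2+2\varepsilon_n/\alpha$ for all $y$. Hence

$$\|x_{n+m}-T^mx_n\|^2\le\frac2\alpha\sum_{i\ge n}\varepsilon_i,$$

and $\{x_n\}$ converges in norm for every bounded, linear, monotone $A$.

**Remark 5.5** (Cases Not Covered) Theorem 5.1 uses a positive tolerance, and Theorem 5.2 uses $\alpha_n\to0$. We do not know whether the same test governs exact scalar runs with $\inf_n\alpha_n>0$. We do not claim Theorem 3.1 for relaxed steps with $\beta_n>0$ or for the Bregman version in [3].

## References

1. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. **15**, 953–970 (2005)
2. Ceng, L.C., Yao, J.C.: Approximate proximal methods in vector optimization. Eur. J. Oper. Res. **183**, 1–19 (2007)
3. Ceng, L.C., Mordukhovich, B.S., Yao, J.C.: Hybrid approximate proximal method with auxiliary variational inequality for vector optimization. J. Optim. Theory Appl. **146**, 267–303 (2010)
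4. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
5. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
6. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
7. Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715–738 (2004)
8. Bauschke, H.H., Burke, J.V., Deutsch, F.R., Hundal, H.S., Vanderwerff, J.D.: A new proximal point iteration that converges weakly but not in norm. Proc. Am. Math. Soc. **133**, 1829–1835 (2005)
9. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
10. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. **18**, 15–26 (1975)
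11. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Isr. J. Math. **29**, 329–345 (1978)
12. Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houst. J. Math. **4**, 1–9 (1978)
13. Sakai, M.: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. **59**, 109–120 (1995)
14. Ando, H., Miyamoto, Y., Ozawa, N.: Proof of the Paszkiewicz's conjecture about a product of positive contractions. arXiv:2405.10770 (2024)
15. Paszkiewicz, A.: The Amemiya–Ando conjecture falls. arXiv:1203.3354 (2012)
16. Kopecká, E., Müller, V.: A product of three projections. Stud. Math. **223**, 175–186 (2014)
17. Kopecká, E., Paszkiewicz, A.: Strange products of projections. Isr. J. Math. **219**, 271–286 (2017)
18. Badea, C., Seifert, D.: Ritt operators and convergence in the method of alternating projections. arXiv:1510.04560 (2015)
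19. Brjuno, A.D.: Analytical form of differential equations. Trans. Mosc. Math. Soc. **25**, 131–288 (1971)
20. Sokal, A.D.: A really simple elementary proof of the uniform boundedness theorem. Am. Math. Mon. **118**, 450–452 (2011)
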